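\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,microtype,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\rprune}{\textsc{RobustPrune}\xspace}
\newcommand{\rpt}{\textsc{RP-Tuning}\xspace}
\newcommand{\lt}{\textsc{Landmark-Tuning}\xspace}
\newcommand{\collect}{\textsc{Collect}}
\newcommand{\prune}{\textsc{Prune}}
\newcommand{\Nout}{N_{out}}

\title{Add Landmarks, Then Prune: Nearly Lossless Tuning of $\alpha$-Reachable Graphs for Nearest Neighbor Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reachability parameter $\alpha$ of a DiskANN graph controls its size, speed and accuracy. Zhang, Padaki, Liang, Ives and Waingarten lower this parameter from $\alpha_1$ to $\alpha_2$ by pruning an existing graph. Their method has worst-case reachability $\alpha_1\alpha_2/(\alpha_1+\alpha_2)$, which can be half of the target. We show that, for $\alpha_1\ge4$, adding a few candidates before pruning gives reachability at least $\alpha_2-2(\alpha_2+1)/(\alpha_1+1)\ge\alpha_2-2$, with the same degree bound and comparable running time. We then determine, up to absolute constants, the smallest loss attainable with a given number of distance evaluations. For a base graph with $n$ vertices and maximum degree $d$, $O(nd^k)$ evaluations suffice for relative loss $O(\alpha_1^{-k})$ in general metrics and $O(\alpha_1^{-2k})$ in Euclidean metrics. No randomized algorithm that obeys the same pruning rule improves either rate with $o(nd^{k+1})$ evaluations.
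\end{abstract}

\section{Introduction}
Graph indices such as DiskANN~\cite{diskann} answer approximate nearest neighbor queries by walking toward the query along the edges of a sparse graph. Their worst-case analysis rests on $\alpha$-reachability~\cite{IX,GKSW}: from any vertex, some edge reduces the distance to any other vertex by a factor $\alpha$. A larger $\alpha$ gives better answers and a larger index. Since the right value is rarely known in advance, one would like to change it cheaply after the index is built.

Zhang, Padaki, Liang, Ives and Waingarten~\cite{ZPLIW} proposed \rpt for this purpose. It applies DiskANN's pruning rule, with a smaller parameter $\alpha_2$, to the adjacency lists of an $\alpha_1$-reachable graph. The result obeys the degree bound of a graph built with $\alpha_2$, but its reachability may fall short of $\alpha_2$ by a fraction $\alpha_2/(\alpha_1+\alpha_2)$. Their Euclidean bound has a loss of the same order. Both bounds are tight for \rpt, and to our knowledge they are the best known for tuning.

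We give tuning algorithms whose relative loss does not grow with $\alpha_2$. The first, \lt, adds points of a greedy permutation to the candidate lists. It keeps the reachability guarantees of \rpt and replaces the factor of two by an additive loss of at most two. The second makes at most one distance evaluation per edge of the base graph, for all values of $\alpha_2$ together. Its relative loss is $O(1/\alpha_1)$ in general metrics and $O(1/\alpha_1^2)$ in Euclidean metrics. Applied to powers of the base graph, both get arbitrarily close to $\alpha_2$ for every $\alpha_1>1$. Finally, we prove a lower bound which shows that the resulting trade-off between loss and distance evaluations is optimal in both classes of metrics. All results are worst-case guarantees, and we report no experiments.

\section{Preliminaries}
Let $P$ be a set of $n\ge2$ points in a metric space $(X,D)$, with doubling dimension $\lambda$ and aspect ratio $\Delta$. Algorithms learn about $P$ through \emph{distance evaluations}, each of which returns $D(u,v)$ for a chosen pair. An evaluation or an arithmetic operation takes unit time. Graphs on $P$ are directed and have no loops. The base graph is $G=(P,E)$, its out-neighborhoods are $\Nout(p)$, and its maximum out-degree is $d$. The tuned graph is $G'=(P,E')$.

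\subsection{Review of \rpt}
\begin{definition}[\textbf{Reachability}]
A graph is \emph{$\alpha$-reachable} if for all distinct $p,z\in P$ some out-neighbor $y$ of $p$, called a \emph{witness}, satisfies $D(y,z)\le D(p,z)/\alpha$. We allow $y=z$. The graph is \emph{sorted} $\alpha$-reachable if the witness can always be chosen with $D(p,y)\le D(p,z)$. The \emph{reachability} of a graph is the supremum of those $\alpha>0$ for which it is $\alpha$-reachable.
\end{definition}

Let $G^k$ join each vertex to all other vertices within $k$ hops of it in $G$. Following witnesses $k$ times shows that $G^k$ is $\alpha^k$-reachable when $G$ is $\alpha$-reachable with $\alpha>1$. We write $d_k\le d+\dots+d^k$ for its maximum out-degree and $m_k\le nd_k$ for its number of edges. Note that $m_1=|E|$ and $m_2\le(d+1)|E|$.

The routine $\rprune(p,C,\alpha,\infty)$ scans the candidates $C\setminus\{p\}$ in order of distance from $p$. It keeps each candidate $x$ that has not been deleted, and then deletes all later $u$ with $\alpha D(x,u)\le D(p,u)$. The kept points become the out-neighbors of $p$. The graphs that this rule leaves unchanged are the following.

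\begin{definition}[\textbf{$\alpha$-pruned}]
A graph is \emph{$\alpha$-pruned} if any two out-neighbors $x\ne y$ of any vertex $p$ satisfy $D(x,y)>\max\{D(p,x),D(p,y)\}/\alpha$.
\end{definition}

\begin{lemma}[Lemma 3.3 in \cite{IX}]\label{lem:degree}
For $\alpha>1$, an $\alpha$-pruned graph has maximum out-degree $O((4\alpha)^\lambda\log\Delta)$.
\end{lemma}

\rpt runs $\rprune(p,\Nout(p),\alpha_2,\infty)$ at every vertex. It makes $O(d|E'|)$ evaluations, and its output is $\alpha_2$-pruned.

\begin{theorem}[Section 3 in \cite{ZPLIW}]\label{thm:old}
Let $\alpha_1\ge\alpha_2>1$ and let $G$ be $\alpha_1$-reachable. The output of \rpt has reachability at least $\alpha_1\alpha_2/(\alpha_1+\alpha_2+1)$. If $G$ is sorted $\alpha_1$-reachable, then in general and in Euclidean metrics, respectively, the reachability is at least
\[
\frac{\alpha_1\alpha_2}{\alpha_1+\alpha_2}
\qquad\text{and}\qquad
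\left(\frac1{\alpha_1}\sqrt{1-\frac1{4\alpha_2^2}}+\frac1{\alpha_2}\sqrt{1-\frac1{4\alpha_1^2}}\right)^{-1}.
\]
\end{theorem}

We have stated these bounds as they are proved in \cite{ZPLIW}. In particular, the proof of Theorem 3.2 there assumes sorted witnesses. The proofs use only one property of the output:
\begin{equation}\label{eq:old}
\text{for each $(p,y)\in E$ there is $(p,x)\in E'$ with } D(x,y)\le D(p,y)/\alpha_2 \text{ and } D(p,x)\le D(p,y).
\end{equation}

\subsection{Review of Greedy Permutations}
A \emph{greedy permutation}~\cite{Gonzalez} $u_1,\dots,u_n$ of $P$ starts anywhere and lets each $u_i$ be a point farthest from $\{u_1,\dots,u_{i-1}\}$. That distance is the \emph{radius} $r(u_i)$, and $r(u_1)=\infty$. The radii are nonincreasing, and $D(u_i,u_j)\ge r(u_j)$ for $i<j$.

The \emph{history} of $z\in P$ is the subsequence $v_1=u_1,v_2,\dots,v_\ell=z$ of those points that are strictly closer to $z$ than all their predecessors. Since $v_j$ is nearest to $z$ among the points preceding $v_{j+1}$,
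\begin{equation}\label{eq:history}
D(z,v_{j+1})<D(z,v_j)\le r(v_{j+1}).
\end{equation}
For $s>0$, let $c_s(z)$ be the last point of the history whose radius is at least $s$. It can be found by binary search. By \eqref{eq:history},
\begin{equation}\label{eq:net}
r(c_s(z))\ge s\qquad\text{and}\qquad D(z,c_s(z))<s .
\end{equation}
For $\gamma>0$, the \emph{$\gamma$-landmarks} of $p$ are the points of
\[
L_\gamma(p)=\{u\in P: D(p,u)<\gamma\, r(u)\}.
\]
This set grows with $\gamma$ and always contains $p$ and $u_1$.

\section{\lt and Worst-Case Guarantees}
We require every tuned graph to be $\alpha_2$-pruned, as the output of \rpt is. Lemma~\ref{lem:degree} then gives the same degree bound for all algorithms in this paper, and the quantity to compare is the reachability $\beta$ of the output. We call $1-\beta/\alpha_2$ the \emph{relative loss}.

\paragraph{\lt} Given an $\alpha_1$-reachable graph $G$ and a target $\alpha_2\le\alpha_1$, compute a greedy permutation and set $\Gamma=\alpha_2(\alpha_1-1)/2$. At every $p\in P$, run $\rprune(p,\Nout(p)\cup L_\Gamma(p),\alpha_2,\infty)$.

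\medskip
Table~\ref{tb:loss} summarizes the results. Theorem~\ref{thm:main} analyzes \lt, Theorem~\ref{thm:few} reduces the number of evaluations, and Theorem~\ref{thm:lower} is the matching lower bound.

\begin{table}[h]
\centering
\caption{Worst-case relative loss of tuning. The last row is for fixed $k$ and $\alpha_1\ge\alpha_2\ge1+\alpha_1^{-k}$.}
\label{tb:loss}
\smallskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|cc}
\toprule
 & Evaluations & General & Euclidean\\
\midrule
\rpt \cite{ZPLIW}, sorted $G$ & $O(d|E'|)$ & $\alpha_2/(\alpha_1+\alpha_2)$ & $\Theta(\alpha_2/\alpha_1)$\\
Theorem~\ref{thm:main} & $O(d(|E|+|E'|))$ & $\le4/\alpha_1$ & $\le4/\alpha_1$\\
Theorem~\ref{thm:few}, $k=1$ & $|E|$ & $\le4/\alpha_1$ & $O(1/\alpha_1^2)$\\
Theorem~\ref{thm:few} & $m_k=O(nd^k)$ & $\le4\alpha_1^{-k}$ & $O(\alpha_1^{-2k})$\\
Theorem~\ref{thm:lower}, any algorithm & $o(nd^{k+1})$ & $\ge\alpha_1^{-k}/2$ & $\ge\alpha_1^{-2k}/4$\\
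\bottomrule
\end{tabular}
\end{table}

\begin{theorem}[Additive Loss]\label{thm:main}
Let $\alpha_1\ge4$ and $1<\alpha_2\le\alpha_1$, and let $G$ be any $\alpha_1$-reachable graph in any metric space. \lt can be implemented deterministically with $O(d(|E|+|E'|))$ evaluations and in time $O(d(|E|+|E'|)\log n)$. Its output is $\alpha_2$-pruned and has reachability at least
\[
\alpha_2-\frac{2(\alpha_2+1)}{\alpha_1+1}\ \ge\ \alpha_2-2 .
\]
The output also satisfies each bound of Theorem~\ref{thm:old} under the hypotheses of that bound.
\end{theorem}

\begin{theorem}[One Evaluation per Edge]\label{thm:few}
Let $\alpha_1,\alpha_2>1$, let $G$ be any $\alpha_1$-reachable graph, let $k\ge1$ be an integer, and put $A=\alpha_1^k$. In each case below, a deterministic algorithm makes at most $m_k$ evaluations, chosen independently of $\alpha_2$, and outputs an $\alpha_2$-pruned graph of reachability $\beta$.
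\begin{itemize}
\item[(a)] In any metric, $\beta\ge\left(\frac{A-1}{A+1}\right)^2\alpha_2\ge(1-4/A)\alpha_2$, in time $O(n^3)$.
\item[(b)] In any metric, if $A\ge64$, then $\beta\ge(1-18/A)\alpha_2$, in time $O(d_k|E'|\log^2n)$.
\item[(c)] In Euclidean space of any dimension, if $A\ge64$, then $\beta\ge(1-35/A^2)\alpha_2$, in time $O(d_{2k}|E'|\log^2n)$.
\end{itemize}
\end{theorem}

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $\alpha_1\ge\alpha_2>1$. Let $k\ge1$, $b\ge2$ and $0\le h\le b$ be integers, and put $n=2^{h+2}b^{k+1}$. There is an $n$-vertex graph $G$ with $d\le(k+8)b$, and a family of $\ell_1$ metrics under each of which $G$ is sorted $\alpha_1$-reachable, with the following property. Suppose a randomized algorithm is given $G$ and, under each metric of the family, outputs with probability at least $2/3$ an $\alpha_2$-pruned graph of reachability greater than
\[
\max\left\{1,\ \frac{\alpha_2}{1+\alpha_1^{-k}}\right\}.
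\]
Then it makes at least $nb^{k+1}/24=\Omega_k(nd^{k+1})$ evaluations in the worst case. The same holds for a family of Euclidean metrics, with the threshold $\max\{1,\alpha_2(1+\alpha_1^{-2k})^{-1/2}\}$.
\end{theorem}

For example, at $\alpha_1=12$ and $\alpha_2=10$, Theorem~\ref{thm:main} gives reachability above $8.3$, whereas all bounds of Theorem~\ref{thm:old} are below $5.5$. The new bound exceeds $\alpha_1\alpha_2/(\alpha_1+\alpha_2)=\alpha_2-\alpha_2^2/(\alpha_1+\alpha_2)$ whenever $\alpha_2>4$, because $2(\alpha_2+1)(\alpha_1+\alpha_2)/(\alpha_1+1)\le4\alpha_2$. It also does not need $G$ to be sorted.

Smaller parameters are handled by powers of $G$. If $\alpha_1\ge4$, Theorem~\ref{thm:few}(a) with $k=2$ makes at most $(d+1)|E|$ evaluations and gives $\beta\ge(1-1/\alpha_1)\alpha_2$. This exceeds $\alpha_1\alpha_2/(\alpha_1+\alpha_2)$ whenever the latter exceeds $1$. For arbitrary $\alpha_1\ge\alpha_2>1$ and $\epsilon\in(0,1)$, running \lt on $G^k$ with $k=\lceil\log_{\alpha_1}(4/\epsilon)\rceil$ gives $\beta\ge(1-\epsilon)\alpha_2$.

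The power $k$ is large when $\alpha_1$ is close to $1$, and Theorem~\ref{thm:lower} shows that this is unavoidable. For $\alpha_1=1.2$ and $\alpha_2=1.1$, a setting in the experiments of \cite{ZPLIW}, the threshold is still $1$ at $k=12$. Guaranteeing any reachability above $1$ in general metrics therefore takes $\Omega(nd^{13})$ evaluations. Our optimality claims concern evaluations only. We do not claim that the running times are optimal, and the Euclidean lower bound does not cover algorithms that read coordinates.

Unlike \rpt, our algorithms may output edges that are not in $G$. Any improvement must do so. Put points $z',x,y,z$ on a line with gaps $1/\alpha_1,1/\alpha_2,1/\alpha_1$, cap their distances at $2$, and put $p$ at distance $1$ from all four. Let $\Nout(p)=\{x,y\}$ and give the other vertices all possible out-edges. This graph is sorted $\alpha_1$-reachable. An $\alpha_2$-pruned subgraph drops $(p,x)$ or $(p,y)$, so its reachability is at most $\alpha_1\alpha_2/(\alpha_1+\alpha_2)$.

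We now prove the three theorems. The proof of one implementation lemma is in the appendix.

\subsection{Proof of Theorem~\ref{thm:main}}
\rpt loses reachability because its candidates represent a target $z$ only to within $D(p,z)/\alpha_1$. The set $L_\Gamma(p)$ represents it to within about $2D(p,z)/(\alpha_1\alpha_2)$. This finer set is affordable because a kept point $x$ can delete only those landmarks of $p$ that are also $(\Gamma/\alpha_2)$-landmarks of $x$, and there are at most $d+1$ of these.

We begin with this count. It adapts to greedy permutations a charging argument that Chen and Zhang~\cite{CZ1} use for nets.

\begin{lemma}\label{lem:pack}
Let $H$ be an $A$-reachable graph on $P$ and let $0<\gamma\le(A-1)/2$. Then for every $p$, the size of $L_\gamma(p)\setminus\{p\}$ is at most the out-degree of $p$ in $H$.
\end{lemma}
\begin{proof}
Map each $u\in L_\gamma(p)\setminus\{p\}$ to a witness for $(p,u)$ in $H$. Suppose that $u$ precedes $v$ in the permutation and that both have the same image. Then
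\[
A\cdot D(u,v)\le D(p,u)+D(p,v)\le 2D(p,v)+D(u,v).
\]
Hence $D(u,v)\le2D(p,v)/(A-1)<r(v)$, a contradiction. So the map is injective.
\end{proof}

To enumerate landmarks, we arrange $P$ in a tree rooted at $u_1$, in the manner of a cover tree~\cite{BKL}. The parent of $u\ne u_1$ is $\pi(u)=c_{2r(u)}(u)$. By \eqref{eq:net},
\begin{equation}\label{eq:parent}
r(\pi(u))\ge2r(u)\qquad\text{and}\qquad D(u,\pi(u))<2r(u).
\end{equation}
Children are listed in the order of the permutation, and so by nonincreasing radius.

For later use, we describe our routines for approximate distances. For $t\ge1$, a \emph{$t$-estimate} is a function $\tilde D$ on $P\times P$, not necessarily symmetric, with $D\le\tilde D\le tD$. Theorem~\ref{thm:main} needs only $t=1$ and $\tilde D=D$.

The routine $\collect(p,\mu)$ first collects $u_1$. For each collected point $w$, it computes $\tilde D(p,w)$ and scans the children $u$ of $w$ in order, collecting them for as long as $\tilde D(p,w)\le t(\mu+2)r(u)$. It uses one estimate and $O(1)$ other operations per collected point.

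\begin{lemma}\label{lem:collect}
For $\mu\ge2$, we have $L_\mu(p)\subseteq\collect(p,\mu)\subseteq L_{t(\mu+2)+2}(p)$.
\end{lemma}
\begin{proof}
Let $u\in L_\mu(p)$ with $u\ne u_1$, and let $w=\pi(u)$. By \eqref{eq:parent}, $D(p,w)<(\mu+2)r(u)\le\mu\, r(w)$. So $w\in L_\mu(p)$, and $w$ is collected by induction on depth. Also $\tilde D(p,w)\le t(\mu+2)r(u)$, so $u$ and its earlier siblings are collected. Conversely, if $u$ is collected as a child of $w$, then $D(p,u)<\tilde D(p,w)+2r(u)\le(t(\mu+2)+2)r(u)$.
\end{proof}

These two lemmas let us charge the construction of the greedy permutation itself to the edges of a reachable graph.

\begin{lemma}\label{lem:pre}
Let $\gamma\ge2$ and suppose $P$ has a $(2\gamma+9)$-reachable graph with $m$ edges. One can compute a greedy permutation, all histories, the tree, all sets $L_\gamma(p)$, and the distances $D(p,u)$ for $u\in L_\gamma(p)$, with at most $m$ evaluations and in time $O(m\log n)$.
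\end{lemma}

The proof is in Appendix~\ref{app:pre}. Next, let $\prune(p,C)$ scan $C\setminus\{p\}$ by nondecreasing $\tilde D(p,\cdot)$. It keeps each candidate $x$ that has not been deleted, and then deletes all later $u$ with $\alpha_2\tilde D(x,u)\le t\tilde D(p,u)$. For $t=1$ this is \rprune. Whenever $x$ deletes $u$, and also when $x=u$,
\begin{equation}\label{eq:delete}
D(x,u)\le t^2D(p,u)/\alpha_2\qquad\text{and}\qquad D(p,x)\le tD(p,u).
\end{equation}

\begin{lemma}\label{lem:prune}
Running $\prune(p,C_p)$ at every $p$, with arbitrary sets $C_p\subseteq P$, gives an $\alpha_2$-pruned graph. If $C_p\supseteq L_\Gamma(p)$ with $\Gamma=\alpha_2\nu\ge2$, then for every $z\ne p$ some kept point $x$ satisfies
\[
D(x,z)\le\frac{1+t^2\nu}{\alpha_2\nu-1}\,D(p,z)
\qquad\text{and}\qquad
D(p,x)\le\frac{t\,\Gamma}{\Gamma-1}\,D(p,z).
\]
\end{lemma}
\begin{proof}
If $x$ is kept and $y$ is kept later, then
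\[
D(x,y)\ge\tilde D(x,y)/t>\tilde D(p,y)/\alpha_2\ge\max\{D(p,x),D(p,y)\}/\alpha_2 .
\]
This proves the first claim. For the second, put $s=D(p,z)/(\Gamma-1)$ and $u=c_s(z)$. By \eqref{eq:net}, $D(u,z)<s\le D(p,z)$, so $u\ne p$. Moreover $D(p,u)<D(p,z)+s=\Gamma s\le\Gamma r(u)$, so $u\in C_p$. Let $x$ be $u$ if $u$ is kept, and otherwise the point that deletes it. By \eqref{eq:delete}, $D(x,z)\le t^2\Gamma s/\alpha_2+s=(1+t^2\nu)s$ and $D(p,x)\le t\Gamma s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\nu=(\alpha_1-1)/2$, so that $\Gamma=\alpha_2\nu$. The output is $\alpha_2$-pruned by Lemma~\ref{lem:prune}. Since the candidates include $\Nout(p)$, property \eqref{eq:old} holds, and with it the bounds of Theorem~\ref{thm:old}. If $\Gamma\ge2$, Lemma~\ref{lem:prune} gives reachability at least
\[
\frac{\alpha_2\nu-1}{\nu+1}=\alpha_2-\frac{2(\alpha_2+1)}{\alpha_1+1}.
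\]
If $\Gamma<2$, this quantity is below $2/5$, while the first bound of Theorem~\ref{thm:old} is at least $2/3$.

It remains to give the implementation. Since $\alpha_1\ge4$, we have $\alpha_1^2\ge2\max\{\nu,2\}+9$. So Lemma~\ref{lem:pre} applies with $\gamma=\max\{\nu,2\}$ and the graph $G^2$. It yields all sets $L_\nu(x)$ with $O(d|E|)$ evaluations and in time $O(d|E|\log n)$. By Lemma~\ref{lem:pack} for $G$, each has at most $d+1$ points. We use the following implication twice:
\begin{equation}\label{eq:key}
u\in L_\Gamma(p)\ \text{ and }\ D(x,u)\le D(p,u)/\alpha_2\quad\Longrightarrow\quad u\in L_\nu(x).
\end{equation}
First, take $x$ to be a witness for $(p,u)$ in $G$. As $\alpha_1\ge\alpha_2$, we get $L_\Gamma(p)\setminus\{p\}\subseteq\bigcup_{x\in\Nout(p)}L_\nu(x)$. So the candidates of $p$ are found by testing at most $(d+1)|\Nout(p)|$ points, and are then sorted. Second, when \rprune keeps $x$, implication \eqref{eq:key} shows that all candidates it deletes lie in $\Nout(p)\cup L_\nu(x)$. So at most $2d+1$ deletion tests are needed per output edge. Summing over $p$ gives the stated cost.
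\end{proof}

The output need not be sorted, but the second inequality of Lemma~\ref{lem:prune} is enough for the Euclidean search guarantee. Suppose the bound $\beta$ of Theorem~\ref{thm:main} exceeds $1$. Let $z$ be the nearest neighbor of a query $q$, let $p\ne z$, and take $x$ from the lemma. Ptolemy's inequality $D(x,q)D(p,z)\le D(p,q)D(x,z)+D(p,x)D(z,q)$ gives
\[
D(x,q)\le\frac{D(p,q)}{\beta}+\frac{\Gamma}{\Gamma-1}D(z,q).
\]
Greedy search therefore converges geometrically to the approximation factor $\frac{\Gamma}{\Gamma-1}\cdot\frac{\beta}{\beta-1}$, which is at most $1+1/\alpha_2+O(1/\alpha_2^2)$ for large $\alpha_2$. To first order, this is the factor $\alpha_2/(\alpha_2-1)$ proved in \cite{GKSW} for a graph rebuilt with slow preprocessing.

\subsection{Proof of Theorem~\ref{thm:few}}
In all three cases we spend the evaluations on building a $t$-estimate and then prune with it.

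For (a), evaluate the edges of $G^k$ and let $\tilde D$ be the shortest-path distance in $G^k$. Clearly $\tilde D\ge D$. We show $\tilde D\le tD$ for $t=(A+1)/(A-1)$ by the usual spanner induction on $D(p,z)$. If $p\ne z$ and $y$ is a witness for $(p,z)$ in $G^k$, then
\[
\tilde D(p,z)\le D(p,y)+tD(y,z)\le D(p,z)+(1+t)D(y,z)\le\Big(1+\frac{1+t}{A}\Big)D(p,z)=tD(p,z).
\]
Now run $\prune(p,P)$ at every $p$. The output is $\alpha_2$-pruned by Lemma~\ref{lem:prune}, and has reachability at least $\alpha_2/t^2$ by \eqref{eq:delete}. All steps take time $O(n^3)$.

For (b) and (c) we need estimates that can be computed quickly. The general estimate below is the familiar one for net hierarchies~\cite{HM}. The Euclidean estimate combines three stored distances so that the first-order errors cancel.

\begin{lemma}\label{lem:est}
Let $\gamma>2$. After the computation of Lemma~\ref{lem:pre}, a $t_1$-estimate is available in any metric and a $t_2$-estimate in any Euclidean metric, where
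\[
t_1=\frac{\gamma+1}{\gamma-1}\qquad\text{and}\qquad t_2^2=1+\frac{4t_1^2}{(\gamma-2)^2}.
\]
Each takes $O(\log^2n)$ time per pair and makes no further evaluations.
\end{lemma}
\begin{proof}
Fix a pair $(x,z)$. If $z\in L_\gamma(x)$, return the stored distance. Otherwise consider the history $v_1,\dots,v_\ell$ of $z$. It starts inside $L_\gamma(x)$ and ends outside, so binary search finds an index $j$ with $v_j\in L_\gamma(x)$ and $v_{j+1}\notin L_\gamma(x)$. By \eqref{eq:history}, the history lies in $L_1(z)$. Thus both terms of
\[
e=D(x,v_j)+D(v_j,z)
\]
are stored. Again by \eqref{eq:history}, $\gamma\, r(v_{j+1})\le D(x,v_{j+1})\le D(x,z)+r(v_{j+1})$, and hence $D(v_j,z)\le r(v_{j+1})\le D(x,z)/(\gamma-1)$. Therefore
\[
D(x,z)\le e\le D(x,z)+2D(v_j,z)\le t_1D(x,z).
\]

In the Euclidean case, continue with $s=e/(\gamma-2)$, $x_0=c_s(x)$ and $z_0=c_s(z)$. Each of $D(x,z_0)$, $D(z,x_0)$ and $D(x_0,z_0)$ is less than $D(x,z)+2s\le\gamma s$, while $r(x_0),r(z_0)\ge s$. So $z_0\in L_\gamma(x)\cap L_\gamma(x_0)$ and $x_0\in L_\gamma(z)$, and all three distances are stored. Expanding the squares gives
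\[
F:=\|x-z_0\|^2+\|x_0-z\|^2-\|x_0-z_0\|^2=\|x-z\|^2+2\langle x-x_0,\,z-z_0\rangle .
\]
The inner product has absolute value at most $s^2$. Since $s\le t_1\|x-z\|/(\gamma-2)$,
\[
\|x-z\|^2\le F+2s^2\le\|x-z\|^2+4s^2\le t_2^2\|x-z\|^2,
\]
and we return $\sqrt{F+2s^2}$. Both estimates use $O(\log n)$ lookups in balanced search trees.
\end{proof}

\begin{lemma}\label{lem:fast}
Suppose we have the tree and a $t$-estimate that takes $O(\log^2n)$ time per pair. Suppose $P$ has a $B$-reachable graph of maximum out-degree $d^*$, and that $\nu:=(B-1)/(2t^4)-8\ge2$. Then for any $\alpha_2>1$ we can compute an $\alpha_2$-pruned graph with relative loss at most $1-t^{-2}+2/(\nu+1)$, in time $O(d^*|E'|\log^2n)$ and with no evaluations beyond those of the estimate.
\end{lemma}
\begin{proof}
Run $\prune(p,C_p)$ with $C_p=\collect(p,\alpha_2\nu)$. By Lemmas~\ref{lem:collect} and~\ref{lem:prune}, the output is $\alpha_2$-pruned and has reachability at least
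\[
\frac{\alpha_2\nu-1}{1+t^2\nu}\ge t^{-2}\Big(\alpha_2-\frac{\alpha_2+1}{\nu+1}\Big)\ge\alpha_2\Big(t^{-2}-\frac2{\nu+1}\Big).
\]
By Lemma~\ref{lem:collect}, every $u\in C_p$ has $D(p,u)<(t(\alpha_2\nu+2)+2)r(u)\le\alpha_2t(\nu+4)r(u)$. By \eqref{eq:delete}, a kept point $x$ can therefore delete only points of $L_\mu(x)$, where $\mu=t^3(\nu+4)$. So it suffices to test the points of $\collect(x,\mu)$. Since $t(\mu+2)+2\le t^4(\nu+8)=(B-1)/2$, Lemmas~\ref{lem:collect} and~\ref{lem:pack} show that there are at most $d^*+1$ of them, including $x$. Every candidate other than $p$ is kept or deleted, so also $\sum_p|C_p|\le n+(d^*+1)|E'|$. As $|E'|\ge n$, collecting, sorting and deleting all fit in the stated time.
\end{proof}

Now let $A\ge64$. Apply Lemma~\ref{lem:pre} with $\gamma=(A-9)/2$ and the graph $G^k$. This makes at most $m_k$ evaluations and does not involve $\alpha_2$. Its running time is within the claimed bounds because $m_k\le nd_k\le d_k|E'|$.

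For (b), use Lemma~\ref{lem:fast} with $t=t_1=(A-7)/(A-11)$, $B=A$ and $d^*=d_k$. Since $1/t=1-4/(A-7)$, we have $1-t^{-2}\le8/(A-7)$ and
\[
\nu+1\ge\frac{A-1}2\Big(1-\frac{16}{A-7}\Big)-7\ge\frac{A-33}2 .
\]
The relative loss is at most $8/(A-7)+4/(A-33)\le18/A$.

For (c), use Lemma~\ref{lem:fast} with $t=t_2$, $B=A^2$ and $d^*=d_{2k}$. The graph $G^{2k}$ enters only the analysis. Here $t_1\le57/53$, so $t^2=1+16t_1^2/(A-13)^2\le1+30/A^2$. Hence $1-t^{-2}\le30/A^2$ and
\[
\nu+1\ge\frac{A^2-1}2\Big(1-\frac{60}{A^2}\Big)-7\ge\frac{A^2-75}2 .
\]
The relative loss is at most $30/A^2+4/(A^2-75)\le35/A^2$. This completes the proof of Theorem~\ref{thm:few}.

\subsection{Proof of Theorem~\ref{thm:lower}}
We construct a metric in which being $\alpha_2$-pruned forces a vertex to ignore three quarters of certain clusters. We then shorten one hidden distance into an ignored quarter, in a way that keeps $G$ valid. Put
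\[
a=1/\alpha_1,\qquad \eta=\min\{a^k,\ \alpha_2-1\},\qquad \theta=(1+\eta)/\alpha_2 .
\]
Then $0<\eta\le a<\theta\le1$, and $1/\theta$ is the first threshold of the theorem.

\paragraph{The metrics.}
The points are the strings $(\sigma_1,\dots,\sigma_h,g,j,i_1,\dots,i_k)\in[2]^h\times[b]\times[4]\times[b]^k$. A \emph{group} consists of the points with given $(\sigma,g)$, and a \emph{quarter} of the points with given $(\sigma,g,j)$. The point of a quarter with $i_1=\dots=i_k=1$ is its \emph{leader}, and the others are \emph{followers}. To the $N=h+2+k$ positions we assign the values
\[
(U_1,\dots,U_N)=\big((2\alpha_1)^h,\dots,(2\alpha_1)^1,\ \ 1-\eta,\ \ \theta-\eta,\ \ a-\eta,\dots,a^k-\eta\big).
\]
These are nonnegative and nonincreasing. Let $U_{N+1}=0$.

We give each point a set of weighted features, and let $D_0(u,v)$ be the total weight of the features held by exactly one of $u$ and $v$. Every point holds its prefixes, and a prefix of length $\ell\ge1$ has weight $(U_\ell-U_{\ell+1})/2$. Every follower holds two more features of weight $\eta/2$. One is shared by all followers of its group, and the other is private.

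If $u$ and $v$ first differ at position $\ell$, the prefixes contribute $U_\ell$. The other features contribute $0$ for two leaders, $2\eta$ for two followers in different groups, and $\eta$ otherwise. For points with the same $\sigma$, the distances are thus
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|ccc}
\text{first difference} & \text{two leaders} & \text{one leader} & \text{no leader}\\
\hline
g & 1-\eta & 1 & 1+\eta\\
j & \theta-\eta & \theta & \theta\\
i_\ell & \text{does not occur} & a^\ell & a^\ell
\end{array}
\]
Call an ordered pair $(p,z)$ of followers a \emph{hidden pair} if they first differ at $g$. Let $D_{p,z}$ be obtained by identifying the private features of $p$ and $z$. This lowers their distance from $1+\eta$ to $1$ and changes no other distance. The family consists of $D_0$ and all $D_{p,z}$. Each is a weighted Hamming distance that is positive on distinct points, and hence an $\ell_1$ metric.

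\paragraph{The graph.}
For $p\ne z$, define $y(p,z)$ by keeping a prefix of $z$ and resetting all later coordinates to $1$. If $p$ and $z$ first differ at $g$ or at $j$, the prefix ends one position after the first difference. Otherwise it ends at the first difference. Let $G$ consist of all edges $(p,y(p,z))$. Its out-degree is at most $h+4b+3b+kb\le(k+8)b$.

\begin{lemma}
Under every metric $D$ of the family, $G$ is sorted $\alpha_1$-reachable.
\end{lemma}
\begin{proof}
We show that $y=y(p,z)$ is a sorted witness. We may assume $y\ne z$. There are four cases for the first difference of $p$ and $z$.
\begin{itemize}
\item It is at $\sigma_\ell$. Then $y$ is a leader and first differs from $p$ at the same position, so $D(p,y)\le D(p,z)$. Also $D(y,z)\le(2\alpha_1)^{h-\ell}+\eta\le aU_\ell\le aD(p,z)$.
\item It is at $g$. Then $z$ is a follower and $y$ is the leader of its quarter. So $D(p,y)\le1\le D(p,z)$ and $D(y,z)\le a$.
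\item It is at $j$. Then $z$ is a follower, so $D(p,y)\le\theta=D(p,z)$. Also $D(y,z)\le a^2\le a\theta$.
\item It is at $i_\ell$. Then $D(p,y)=D(p,z)=a^\ell$ and $D(y,z)\le a^{\ell+1}$.\qedhere
\end{itemize}
\end{proof}

Say that a hidden pair $(p,z)$ \emph{defeats} a graph if the graph has reachability at most $1/\theta$ under $D_{p,z}$.

\begin{lemma}\label{lem:defeat}
A graph that is $\alpha_2$-pruned under $D_0$ is defeated by at least $3/4$ of the hidden pairs.
\end{lemma}
\begin{proof}
Fix a follower $p$ and a group $T$, other than its own, with the same $\sigma$. Let $x,y\in T$ be distinct. If one of them is a follower, then $\max\{D_0(p,x),D_0(p,y)\}=1+\eta$ and $D_0(x,y)\le\theta=(1+\eta)/\alpha_2$. If both are leaders, the maximum is $1$ and $D_0(x,y)=\theta-\eta\le1/\alpha_2$. So $p$ has at most one out-neighbor in $T$, and at least three quarters of $T$ contain none.

Let $z$ be a follower in such a quarter. Under $D_{p,z}$, every point outside this quarter is at distance at least $\theta$ from $z$, while $p$ is at distance $1$. So $(p,z)$ defeats the graph. All quarters have equally many followers, and the lemma follows.
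\end{proof}

The number of hidden pairs is
\[
M=n(1-b^{-k})\cdot4(b-1)(b^k-1)\ge nb^{k+1}/2 .
\]
Suppose the algorithm makes at most $Q$ evaluations. Run it under $D_0$, and independently choose a uniform hidden pair $(p,z)$. By Lemma~\ref{lem:defeat}, this pair defeats the output with probability at least $\frac23\cdot\frac34=\frac12$. The distance between $p$ and $z$ is evaluated with probability at most $2Q/M$. When it is not evaluated, the same random choices give the same output under $D_{p,z}$. Hence under some metric $D_{p,z}$ the algorithm fails with probability at least $1/2-2Q/M$. This is at most $1/3$, so $Q\ge M/12\ge nb^{k+1}/24$.

For the Euclidean statement, carry out the construction with $\alpha_1^2,\alpha_2^2$ in place of $\alpha_1,\alpha_2$, and replace each metric $D$ by $\sqrt D$. This metric is Euclidean: use one coordinate per feature, equal to the square root of its weight for points that hold it and to zero for the others. A graph is $\alpha$-reachable, sorted $\alpha$-reachable or $\alpha$-pruned under $\sqrt D$ exactly when it has the same property with $\alpha^2$ under $D$. The bound just proved therefore applies with the threshold $\max\{1,\alpha_2^2/(1+\alpha_1^{-2k})\}^{1/2}$. This completes the proof of Theorem~\ref{thm:lower}.

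\section{Related Work}
The tuning problem and the bounds we improve are due to Zhang et al.~\cite{ZPLIW}. They build on the analysis of DiskANN by Indyk and Xu~\cite{IX} and its sorted refinement by Gollapudi et al.~\cite{GKSW}. Running \rpt on $G^k$ is a natural alternative to our algorithms. Theorem~\ref{thm:old} bounds its relative loss by $(\alpha_2+1)/(\alpha_1^k+\alpha_2+1)$, with $O(d_k|E'|)$ evaluations. Theorem~\ref{thm:few} removes the dependence on $\alpha_2$ from the loss, needs at most $nd_k$ evaluations, and doubles the exponent in Euclidean space.

A related line of work approximates the sparsest reachable graph from scratch~\cite{KPW,Conway}. The fastest algorithms for general metrics, by Chen and Zhang~\cite{CZ1,CZ2}, take nearly quadratic time. Their paper~\cite{CZ1} shares net points among all sources and charges them to the edges of a $(2\alpha+O(1))$-navigable graph, which is the idea behind Lemma~\ref{lem:pack}. We use such a charge to bound the work of the algorithm. Khanna, Padaki and Waingarten~\cite{KPW} prove a quadratic lower bound on the evaluations needed to build a sparse navigable graph. Hiding one short distance is a standard device in such bounds. In Theorem~\ref{thm:lower} the distance must remain hidden from an algorithm that already holds a sparse reachable graph.

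Nets and greedy permutations are classical tools for proximity search~\cite{Gonzalez,Clarkson,KL,BKL,HM}. Lu and Tao~\cite{LT} and Har-Peled, Raichel and Robson~\cite{HRR} use them to build search graphs quickly. Those running times carry factors exponential in the dimension, whereas ours are bounded by the degrees of the graph being tuned.

\appendix
\section{Proof of Lemma~\ref{lem:pre}}\label{app:pre}
We insert the points in greedy order and maintain Voronoi cells, as in Clarkson's algorithm~\cite{Clarkson,HM}. All distances in this proof are exact, so $t=1$. Evaluated distances are kept in a balanced search tree, so no pair is evaluated twice.

\paragraph{Algorithm.}
We maintain the tree on the inserted points. For each uninserted point $z$, we maintain the part of its history that has been inserted. Its last entry is a nearest inserted point, which we call the \emph{center} of $z$. The \emph{cell} of an inserted point $w$ is the list of uninserted points with center $w$. A max-heap holds the uninserted points, keyed by the distance to their centers.

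First insert $u_1$ and evaluate its distance to every other point. Then repeat the following steps until the heap is empty.
\begin{enumerate}
\item Remove the top point $u$ from the heap and from its cell. Its key is $r(u)$.
\item Run $\collect(u,2)$ on the current tree.
\item For each collected $w$ with $D(u,w)<2r(u)$, evaluate $D(z,u)$ for all $z$ in the cell of $w$. If $D(z,u)<D(z,w)$, append $u$ to the history of $z$, move $z$ to the cell of $u$, and update its key.
\item Append $u$ to its own history, find $\pi(u)=c_{2r(u)}(u)$ in it, and make $u$ the last child of $\pi(u)$.
\end{enumerate}
Finally, run $\collect(p,\gamma)$ for every $p$ and retain the points $u$ with $D(p,u)<\gamma r(u)$.

\paragraph{Correctness.}
Parents precede their children, so the proof of Lemma~\ref{lem:collect} applies to the current tree. Step~2 thus finds every inserted point of $L_2(u)$, and only points of $L_6(u)$. By the choice of $u$, an uninserted point $z$ with center $w$ has $D(z,w)\le r(u)$. If $D(z,u)<D(z,w)$, then $D(u,w)<2r(u)\le2r(w)$. So $w\in L_2(u)$, and step~3 examines $z$. The centers and histories therefore remain correct, and the insertion order is a greedy permutation. By Lemma~\ref{lem:collect}, the final step returns exactly $L_\gamma(p)$.

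\paragraph{Cost.}
We claim that every distance requested is of the form $D(p,v)$ with $v\in L_{\gamma+4}(p)$. At initialization this holds because $r(u_1)=\infty$. In step~2 and in the final step it follows from Lemma~\ref{lem:collect}, as $\gamma+4\ge6$. In step~3 we have $D(z,u)\le D(z,w)+D(w,u)<3r(u)$, so $u\in L_3(z)$.

Lemma~\ref{lem:pack}, applied to the $(2\gamma+9)$-reachable graph, gives
\[
\sum_{p\in P}|L_{\gamma+4}(p)\setminus\{p\}|\le m .
\]
So there are at most $m$ evaluations. Each pair is requested $O(1)$ times, and each request or insertion costs $O(\log n)$ time. Since $m\ge n$, the total time is $O(m\log n)$. \qed

\end{document}
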